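\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Lun}{\widehat L_{\mathrm{un}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{About sample reuse in contrastive learning\\ and the failure of overparametrized gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent is known to minimize the contrastive loss of a wide deep ReLU encoder when no sample occurs in two triplets and the outputs stay bounded away from zero and infinity. We show that the first condition cannot be dropped. For every output dimension $d$, we construct fewer than $32d^2$ correctly labelled triplets on two linearly separable classes, using each sample fewer than $16d$ times. One output coordinate would suffice to drive the loss to zero. Yet, at any depth and any sufficiently large width, gradient descent from the standard Gaussian initialization converges with high probability to a local minimum whose supervised loss is exactly that of a random guess. Both sizes are optimal up to constants: as a function of the outputs, the loss has no local minimum unless every sample is used more than $d$ times and there are at least $(d+1)^2/3$ triplets.
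\end{abstract}

\section{Introduction}

This paper asks how far the convergence theory of overparametrized networks extends to \emph{contrastive learning}. In supervised regression, a sufficiently wide network trained by gradient descent fits any separated dataset \citep{als}. The contrastive loss is harder to treat, because it is not convex in the outputs of the encoder.

\citet{merad} nevertheless obtained global convergence for a single wide encoder trained on triplets, under two conditions: the output norms stay between two positive constants, and no sample appears twice. The second condition makes the loss a sum of functions of disjoint groups of outputs. They identify it as an obstacle to combining their optimization and classification guarantees. It also fails in practice, where each sample is compared with many others. One could hope that additional width removes it, at least when all triplets are correctly labelled.

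We show that it does not, and we determine how much reuse is needed to trap the algorithm. In Section~\ref{sec:trap}, we construct a two-class training set with $O(d)$ uses per sample, where $d$ is the output dimension. With probability as close to one as desired, gradient descent converges on it to an encoder whose two class means coincide. The separation condition on distinct samples and the condition on output norms both hold, with polynomial constants. In Section~\ref{sec:converse}, we prove that $d$ uses per sample never create a local minimum in output space. The number of triplets in the example is optimal up to a constant as well.

\section{Related work}

The closest result is Theorem~1 of \citet{merad}, whose network, loss and algorithm we keep. \citet{wen} allows samples to be reused, but trains two encoders and obtains only approximate stationarity. \citet{anil} study when the neural tangent kernel stays constant during contrastive training. In Section~\ref{sec:trap}, it stays nearly constant forever and training still fails.

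Other works treat the outputs as free variables. \citet{behnia} show that the full supervised contrastive loss has no spurious local minimum when $d$ exceeds the number of classes. \citet{bower} study local minimizers in ordinal embedding, and \citet{yan} prove that local optima of weighted triplet objectives can be hard to compute. \citet{arv} show that accuracy can collapse when the dimension is too small to represent the triplets. Our triplets can be represented in dimension one, so the failure is due to optimization alone.

Hard negatives have been linked to bad local minima \citep{xuan}. Suppression of class features has been exhibited at local minima \citep{li} and at minimum-norm global minimizers \citep{xue}. In low-rank factorization, spurious minima may have higher rank than the solution \citep{bns} and may be exponentially numerous \citep{yalcin}. For Burer--Monteiro methods, the critical rank is generically of the order of the square root of the number of constraints \citep{bvb,ww}. The existence of a bad point does not show that a randomly initialized network reaches it. We prove that it does, for a deep nonlinear encoder of finite width.

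Our analysis uses the conservation law of two-factor models \citep{dhl} and the idea that an imbalance between the factors forces linear convergence \citep{min}. It also exploits the roughness of the ReLU tangent kernel, noted by \citet{bm}.

\section{Reusing samples traps gradient descent}\label{sec:trap}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\smin$ for the smallest singular value.

\paragraph{Encoder and algorithm.}
With $\phi$ the ReLU function, the encoder is
\[
h_0(x)=\phi(Ax),\qquad h_l(x)=\phi(W_lh_{l-1}(x))\quad(1\le l\le L),\qquad f(x)=Bh_L(x)\in\R^d .
\]
All hidden layers have width $m$. As in \citet{als}, the initial entries are independent, with law $\mathcal N(0,2/m)$ for $A$ and $W_l$ and $\mathcal N(0,1/d)$ for $B$. Gradient descent with learning rate $\nu$ acts on $W=(W_1,\dots,W_L)$, with the convention $\phi'(0)=1$.

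\paragraph{Contrastive and supervised losses.}
Let $(x_i,x_i^+,x_i^-)_{i\le n}$ be triplets, each made of an anchor, a positive and a negative. Let $\cX$ be the set of samples that occur in them, and let $Z$ be the matrix with rows $z_x=f(x)$, $x\in\cX$. With $\zeta(u)=\log(1+e^u)$, the objective is
\[
\Lun(f)=\cL(Z)=\sum_{i=1}^n\zeta(-\mu_i(Z)),\qquad \mu_i(Z)=\ip{z_{x_i}}{z_{x_i^+}-z_{x_i^-}} .
\]
We call $\mu_i$ the \emph{margin} of a triplet and $w_i=1/(1+e^{\mu_i})$ its \emph{weight}. The triplets are \emph{correctly labelled} if each sample has a class $c_x$ and, for every $i$, we have $x_i\ne x_i^+$ and $c_{x_i}=c_{x_i^+}\ne c_{x_i^-}$. For two classes $\pm1$ of equal size, the supervised loss of \citet{saunshi} and \citet{merad} on $\cX$ is
\[
L_{\mathrm{sup}}(f)=\inf_{v\in\R^d}\frac1{|\cX|}\sum_{x\in\cX}\zeta(-c_x\ip{v}{f(x)}).
\]
Its largest possible value is $\log2$.

The hypotheses of \citet{merad} are the following two, together with the requirement that $|\cX|=3n$.

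\begin{assumption}\label{a:sep}
The samples are unit vectors, and distinct samples are at distance at least $\delta$.
\end{assumption}

\begin{assumption}\label{a:norm}
Throughout training, $0<\eta<|f(x)|<C$ for all $x\in\cX$.
\end{assumption}

Their conclusion is that, for polynomial width and $\nu$ of order $d\delta/(\poly(n,L)\,m)$, the loss falls below $\epsilon$ in polynomially many steps.

\subsection{A training set with uninformative local minima}\label{sec:data}

\paragraph{Samples.}
There are $d$ groups of twelve samples. Group $j$ contains a set $Q_j$ of four \emph{core samples}, two of each class. For every $q\in Q_j$ it also contains two \emph{satellites}: $q'$ of class $-c_q$ and $q''$ of class $c_q$. Put $Q=\bigcup_jQ_j$.

Fix $0<\delta<\beta<1$. Core samples of the same group are at distance $\delta$, any other two samples of the same group are at distance $\beta$, and samples of different groups are at distance $1$. To realize these distances, let $E_1$ be the $0/1$ matrix of the equivalence relation ``in the same group'', and $E_2$ that of ``equal, or in the same $Q_j$''. Take vectors with Gram matrix
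\[
\tfrac12\big(\mathbf 1\mathbf 1^T+(1-\beta^2)E_1+(\beta^2-\delta^2)E_2+\delta^2I\big).
\]
They satisfy Assumption~\ref{a:sep}, and their last coordinate can be taken to be $1/\sqrt2$, as in \citet{als}. They are linearly independent, so the classes are linearly separable.

\paragraph{Triplets.}
An anchor and a pair of samples of opposite classes determine one correctly labelled triplet. We use
\begin{itemize}
\item each of the $4d$ \emph{satellite pairs} $\{q',q''\}$, with every anchor in $Q\setminus\{q\}$;
\item each of the $4d$ \emph{core pairs} $e$, made of two samples of opposite classes in the same $Q_j$, with every anchor in $Q\setminus e$.
\end{itemize}
This gives $n=32d^2-12d$ distinct triplets. A core sample is used $16d-7$ times and a satellite $4d-1$ times. All negatives are hard, in the sense that they are close to the corresponding positives.

\paragraph{Coordinates.}
Define matrices $S\in\R^{d\times d}$ and $R,U\in\R^{4d\times d}$ by their rows
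\[
s_j=\frac14\sum_{q\in Q_j}z_q,\qquad r_q=z_q-s_j\quad(q\in Q_j),\qquad u_q=z_{q'}-z_{q''} .
\]
The rows of $R$ sum to zero in each group, and the loss is a function $\cL(S,R,U)$. Define $P\in\R^{d\times4d}$ by $P_{jq}=\log2$ if $q\in Q_j$ and $P_{jq}=0$ otherwise. For invertible $S$, let $U^*(S)$ be the solution of $SU^T=P$. Finally, put
\[
\cL^*=n\log2-4d\log\frac{32}{27}\ \ge\ \Big(1-\frac1{20d}\Big)n\log2 .
\]
For comparison, a constant encoder has loss $n\log 2$.

\begin{lemma}\label{l:trap}
Suppose that $\smin(S)>13\sqrt d$. On the convex set
\[
\mathcal N(S)=\big\{(R,U):|R|+|U-U^*(S)|<1/(10\|S\|)\big\},
\]
the function $\cL(S,\cdot,\cdot)$ is $1$-strongly convex, with minimum $\cL^*$ at $(0,U^*(S))$. In particular, $(S,0,U^*(S))$ is a local minimizer of $\cL$ in all variables.
\end{lemma}

All proofs are deferred to the appendix. Separating the classes in a given direction improves the margins at second order. It also perturbs them at first order, with both signs, through the group means $s_j$. When these means are large in every direction, the second effect costs more than the first gains.

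\subsection{Convergence from random initialization}

Lemma~\ref{l:trap} needs outputs of norm at least of order $\sqrt d$, whereas the initial outputs have norm of order one. Theorem~\ref{t:conv} below shows that every local minimum needs such large outputs. Training must therefore inflate $S$ in all directions before it separates the classes.

The inflation comes from the tangent kernel. For unit inputs at distance $\varrho$ and angle $\theta_{-1}$, define $\theta_0,\dots,\theta_L\in[0,\pi]$ and $\cK$ by
\begin{equation}\label{e:kernel}
\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}\pi,\qquad
\cK(\varrho)=\frac12\sum_{l=0}^{L-1}\cos\theta_l\prod_{k=l}^{L-1}\Big(1-\frac{\theta_k}\pi\Big).
\end{equation}
At infinite width, $\theta_l$ is the angle between the two features $h_l$, and $\cK$ is the tangent kernel multiplied by $d/m$.

\begin{lemma}\label{l:kernel}
For $0<\varrho\le1$,
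\[
\frac{2\varrho}{L+3}\le2\sin\frac{\theta_L}2\le\varrho
\qquad\text{and}\qquad
\frac\varrho{10}\le\cK(0)-\cK(\varrho)\le L^2\varrho .
\]
\end{lemma}

Thus the initial variance of $u_q$ is of order $\beta^2$, but its response to the gradient is of the larger order $\beta$. This discrepancy leads to our main result.

\begin{theorem}\label{t:main}
Let $c_0$ be a sufficiently large absolute constant. Given $d,L\ge1$ and $\gamma\in(0,1)$, put $\kappa=2dL/\gamma$, and take the training set of Section~\ref{sec:data} with $\beta=\kappa^{-c_0}$ and $\delta=\beta^{24}$. For every width $m\ge\poly(\kappa)$ and every learning rate $0<\nu\le d\delta/m$, the following hold with probability at least $1-\gamma$.
\begin{enumerate}
\item[(1)] The infimum of $\Lun$ over $W$ is zero.
\item[(2)] Assumption~\ref{a:norm} holds at all times, with $1/\eta,\,C\le\poly(\kappa)$.
\item[(3)] Gradient descent converges to a local minimizer of $\Lun$, and the loss decreases monotonically to $\cL^*$.
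\item[(4)] The limiting encoder $f_\infty$ satisfies $L_{\mathrm{sup}}(f_\infty)=\log2$. It is constant on each $Q_j$, so every classifier built on it, linear or not, errs on half of the anchors.
\end{enumerate}
\end{theorem}

The range of $\nu$ covers the learning rate of \citet{merad}, and neither the data nor $\eta$ and $C$ depend on $m$. Hence no increase in width or training time extends their theorem to reused samples. Nor is the small separation an obstacle by itself: on the same inputs, least-squares training fits the labels in polynomial time \citep[Theorem~1]{als}.

From now on, $a\lesssim b$ means $a\le\kappa^cb$ for an absolute constant $c$ \emph{independent of $c_0$}, and $O^*(b)$ denotes a quantity of norm $\lesssim b$. The main step is the following.

\begin{lemma}\label{l:entry}
In the setting of Theorem~\ref{t:main}, let $k_1=\lceil d/(\nu m\beta^2)\rceil$. With probability at least $1-\gamma$, we have $1\lesssim|z_x|\lesssim\beta^{-1/4}$ for all $x$ up to step $k_1$, and at that step
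\[
\smin(S)\ge14\sqrt d,\qquad |R|+|U-U^*(S)|\lesssim\beta^{16}.
\]
\end{lemma}

In outline, $R$ moves too slowly to matter before step $k_1$, so the network solves the factorization problem $SU^T=P$. A conservation law keeps $U$ smaller than $S$ by a factor of order $\sqrt\beta$. All singular values of $S$ must then reach order $\beta^{-1/4}$, and Lemma~\ref{l:trap} takes over.

\section{Absence of local minima under limited reuse}\label{sec:converse}

We now consider arbitrary correctly labelled triplets, with any number of classes. A \emph{second-order critical point} is a matrix $Z$ with $\nabla\cL(Z)=0$ and $\nabla^2\cL(Z)\succeq0$. Every local minimizer is one.

\begin{theorem}\label{t:conv}
If $\cL$ has a second-order critical point $Z$, then every sample occurs in at least $d+1$ triplets, and
\[
|\cX|\ge d+1,\qquad n\ge(d+1)^2/3,\qquad \max_x|z_x|^2\ge d/5 .
\]
If it has none, then for every positive definite kernel matrix $H$, almost every trajectory of $\dot Z=-H\nabla\cL(Z)$ is unbounded.
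\end{theorem}

All four bounds are attained simultaneously, up to constants, by Lemma~\ref{l:trap} with $S=14\sqrt d\,I$ and $z_{q''}=0$. The flow in the last statement is the infinite-width, small-step limit of training. For this flow, convergence to a finite point has probability zero with $d$ uses per sample. Theorem~\ref{t:main} produces such convergence with high probability from fewer than $16d$ uses.

Slightly less reuse also excludes bad valleys that extend to infinity.

\begin{proposition}\label{p:path}
Suppose that every sample occurs in at most $d/2$ triplets, and let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(1)] If $\nabla^2\cL(Z)\succeq-\epsilon I$, then every triplet has loss at most $2\epsilon$.
\item[(2)] From every $Z$, there is a path of $n$ segments along which no margin decreases and which ends with $\cL\le\epsilon$.
\end{enumerate}
\end{proposition}

Lemma~4 of \citet{merad} deduces a small loss from a small gradient when the triplets are disjoint. Part~(1) is a second-order counterpart, valid up to $d/2$ uses per sample. By Lemma~\ref{l:trap}, no local optimality condition can give this conclusion at $16d$ uses.

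\section{Conclusion}

Overparametrization lets a network move its outputs freely, but it does not protect the network from the landscape of the loss in those outputs. For correctly labelled triplets, local minima first appear when the reuse is of order $d$ and the number of triplets is of order $d^2$. At that size they can already attract nearly all random initializations.

Our triplets are designed rather than drawn from the latent class model, and their separation is inverse polynomial. Whether the same failure occurs with independent sampling, or with constant separation, is left open. Below the threshold, we have described the landscape and excluded bounded trajectories of the kernel flow, but we have not proved that plain gradient descent reaches zero loss.

\appendix
\section{Proofs for Section~\ref{sec:trap}}

Since $\beta=\kappa^{-c_0}$ and $\kappa\ge2$, a bound $a\lesssim\beta^s$ implies $a\le\beta^{s'}$ for any fixed $s'<s$ once $c_0$ is large. We use this finitely many times.

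The triplet with anchor $p$ and pair $\{q',q''\}$ has margin $-c_pc_q\ip{z_p}{u_q}$. When $R=0$, the core pairs give zero margins, so
\[
\cL(S,0,U)=4d(4d-2)\log2+\sum_{j,q}\psi_{jq}(\ip{s_j}{u_q}),\qquad
\psi_{jq}(x)=\begin{cases}2\zeta(-x)+\zeta(x)&q\in Q_j,\\2\zeta(-x)+2\zeta(x)&q\notin Q_j.\end{cases}
\]
The function $\psi_{jq}$ is minimized at $P_{jq}$, with value $\log(27/4)$ in the first case and $4\log2$ in the second. Hence
\begin{equation}\label{e:Psi}
\cL(S,0,U)=\cL^*+\Psi(SU^T),\qquad \Psi(X)=\sum_{j,q}\big(\psi_{jq}(X_{jq})-\psi_{jq}(P_{jq})\big).
\end{equation}
We have $0\le\psi_{jq}''\le1$ everywhere, and $\psi_{jq}''\ge1/3$ within distance $1$ of $P_{jq}$. With $D=|X-P|$, convexity along rays from $P$ gives
\begin{equation}\label{e:Psibounds}
\tfrac16\min(D^2,D)\le\Psi(X)\le\tfrac12D^2,\qquad |\nabla\Psi(X)|\ge\tfrac13\min(D,1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:trap}]
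We first check that $(0,U^*(S))$ is critical. By \eqref{e:Psi}, the value there is $\cL^*$ and the gradient in $U$ vanishes. Consider the gradient in the core outputs.

The triplets of a given core pair have weight $1/2$ and contribute nothing to the gradient of their anchors. Their contribution to the pair itself is proportional to $\sum_pc_pz_p$, summed over the anchors. This is zero, because the anchors are balanced between the classes in each group.

The satellite triplets contribute $\sum_{q\ne p}w_{pq}c_pc_qu_q^*$ to the gradient in $z_p$, where $w_{pq}$ denotes their weights. The vector $u_q^*$ depends only on the group of $q$. In a group not containing $p$, the weights are $1/2$ and the signs cancel. In the group of $p$, one term has sign $+$ and weight $2/3$, and two have sign $-$ and weight $1/3$. These cancel too.

Now take $(R,U)\in\mathcal N(S)$ and put $\sigma=\smin(S)$. Then $|R|\le1/130$ and $|U|\le(|P|+0.1)/\sigma\le2/13$. In absolute value, satellite margins are at most $\log2+\|S\||U-U^*|+|R||U|<1$, and the other margins are at most $\sqrt2|R|(\|S\|+|R|)<1$. Thus $\zeta''\ge1/6$ at every margin.

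Let $V$ have as rows the output differences $v_e$ of the $8d$ pairs, so that the margins are $\pm\ip{s_j+r_p}{v_e}$ with $p\in Q_j$. The core pairs of a group form a $4$-cycle, whose nonzero Laplacian eigenvalues are $2,2,4$. Therefore $|V|\le|U|+2|R|$, and $1\le|\dot V|\le2$ along any unit direction $(\dot R,\dot U)$. Along this direction,
\[
\pm\dot\mu=\ip{s_j}{\dot v_e}+\ip{r_p}{\dot v_e}+\ip{\dot r_p}{v_e},\qquad \pm\ddot\mu=2\ip{\dot r_p}{\dot v_e}.
\]
Every pair has an anchor in every group, so
\[
\Big(\sum_i\dot\mu_i^2\Big)^{1/2}\ge\sigma|\dot V|-|R||\dot V|-|V|\ge\sigma-1\ge12\sqrt d .
\]
Also $\sum_i|\ddot\mu_i|\le2\sqrt{4d}\sqrt{8d}\,|\dot R||\dot V|\le23d$. The second derivative of the loss is thus at least $144d/6-23d\ge1$.

Finally, the conditions $\smin(S)>13\sqrt d$ and $(R,U)\in\mathcal N(S)$ define an open set, on which we have shown that $\cL\ge\cL^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kernel}]
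Put $\ell_l=2\sin(\theta_l/2)$, so that $\ell_{-1}=\varrho$ and $\ell_l\le\theta_l\le\pi\ell_l/2$. The map $\cos\theta_{l-1}\mapsto\cos\theta_l$ fixes $1$ and has derivative $1-\theta_{l-1}/\pi$. Hence
\[
\ell_{l-1}^2(1-\ell_{l-1}/2)\le\ell_l^2\le\ell_{l-1}^2 .
\]
Since $(1-y)^{-1/2}\le1+y$ on $[0,1/2]$, we get $1/\ell_l\le1/\ell_{l-1}+1/2$. This proves the first claim and gives $\theta_0\ge\ell_0\ge2\varrho/3$.

All factors in the sum \eqref{e:kernel} lie in $[0,1]$. Its first term alone gives $\cK(0)-\cK(\varrho)\ge\theta_0/(2\pi)\ge\varrho/10$. Each of its $L$ products is at least $1-\varrho^2/2-L\varrho/2$, which gives the upper bound.
\end{proof}

Let $H=(\cK(|x-y|))_{x,y\in\cX}$, $a=\cK(0)-\cK(\delta)$ and $b=\cK(0)-\cK(\beta)$. By Lemma~\ref{l:kernel}, all coefficients below are nonnegative, so
\begin{equation}\label{e:H}
H=\cK(1)\mathbf 1\mathbf 1^T+(\cK(\beta)-\cK(1))E_1+(b-a)E_2+aI\succeq\frac\delta{10}I,\qquad\|H\|\le6dL .
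\end{equation}

We use two published facts about an output coordinate $f_j$ at fixed unit inputs $x,y$, stated in our normalization.
\begin{enumerate}
\item[(F1)] \citep[Theorem~3.1 and the layerwise estimates in its proof]{arora}. If $m\ge\poly(L,1/\epsilon,1/\gamma')$, then with probability $1-\gamma'$ the initial values of $\ip{h_L(x)}{h_L(y)}$ and $\frac dm\ip{\nabla_Wf_j(x)}{\nabla_Wf_j(y)}$ are within $\epsilon$ of $\cos\theta_L$ and $\cK(|x-y|)$, respectively.
\item[(F2)] \citep[Theorem~5(a)]{als}. If $\omega\le1/\poly(L,\log m)$, then with probability $1-e^{-\Omega(m\omega^{2/3}L)}$, every perturbation of the initial weights of operator norm at most $\omega$ in each layer changes $\nabla_Wf_j(x)$ by at most $\widetilde O(\omega^{1/3}L^3)$ times its initial norm.
\end{enumerate}

Set $\xi=\sqrt{m/d}\,(W-W^{(0)})$. Let $F(\xi)$ be the output matrix, $J(\xi)$ its Jacobian computed by backpropagation, and $J_0=J(0)$.

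\begin{lemma}\label{l:wide}
If $m\ge\poly(\kappa)$, the following hold with probability at least $1-\gamma$.
\begin{enumerate}
\item[(a)] $\|J_0J_0^T-H\otimes I_d\|\le\delta^3$.
\item[(b)] On the ball $|\xi|<\delta^{-3}$, we have $\|J(\xi)-J_0\|\le\delta^3$, and $F(\xi)-J_0\xi$ is $\delta^3$-Lipschitz.
\item[(c)] Initially, $|z_x|\lesssim1$ and $|z_x-z_y|\lesssim|x-y|$ for all $x,y\in\cX$, and $\smin(S)\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (F1) to each $f_j$ and to each $(f_j+f_{j'})/\sqrt2$ with $j\neq j'$, which has the same law. This controls the diagonal blocks of $J_0J_0^T$ and the symmetric parts of the off-diagonal blocks. To control the latter blocks entirely, condition on the hidden layers. The entry indexed by $(x,j),(y,j')$ is a bilinear form $g^TMg'$ in two standard Gaussian vectors, the rescaled rows of $B$, which are independent when $j\ne j'$. Here
\[
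M=\frac1m\sum_{l=1}^L\ip{h_{l-1}(x)}{h_{l-1}(y)}\,T_l(x)T_l(y)^T,
\]
where $T_l$ is the Jacobian of $h_L$ with respect to the preactivation of layer $l$. With high probability, $\|T_l\|=O(\sqrt L)$ and $|h_l|\le2$ \citep[Section~5, Step~1]{als}. So the entry has conditional mean zero and variance $|M|^2=O(L^4/m)$. Chebyshev's inequality and a union bound give (a).

For (b), apply (F2) with $\omega=m^{-1/4}$, which exceeds $\delta^{-3}\sqrt{d/m}$ for polynomially large $m$. This bounds $J-J_0$. The map $F$ is locally Lipschitz with derivative $J$ almost everywhere, so the Lipschitz bound follows. We take $m$ large enough that, with probability $1-\gamma/2$, (a) and (b) hold and all the products $\ip{h_L(x)}{h_L(y)}$ are within $\delta^3$ of their limits.

For (c), condition on hidden layers with this last property. By Lemma~\ref{l:kernel}, $\mathbb E|z_x|^2\le2$ and $\mathbb E|z_x-z_y|^2\le|x-y|^2+4\delta^3\le2|x-y|^2$. Markov's inequality gives the first two bounds with probability $1-\gamma/4$.

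Choose one core sample per group. Their output matrix has the law of $\Gamma^{1/2}N/\sqrt d$, where $N$ is a standard Gaussian $d\times d$ matrix and $\Gamma\succeq(2(L+3)^{-2}-d\delta^3)I$. The distance from a row of $N$ to the span of the others is the absolute value of a standard Gaussian variable. With probability $1-\gamma/4$, all these distances exceed $\gamma/(4d)$. Their inverse squares sum to $|N^{-1}|^2$, so $\smin(N)\gtrsim1$. Since $S$ is within $O^*(\delta)$ of the chosen output matrix, (c) follows.
\end{proof}

The rest of the argument is deterministic on the event of Lemma~\ref{l:wide}. Put $\tau=\nu m/d\le\delta$, $g_k=\nabla\cL(Z_k)$ and $|g|_H^2=\ip g{Hg}$. Gradient descent reads $\xi_{k+1}=\xi_k-\tau J(\xi_k)^Tg_k$. Direct differentiation gives
\begin{equation}\label{e:smooth}
|\nabla\cL(Z)|\lesssim\beta^{-1},\qquad\|\nabla^2\cL(Z)\|\lesssim\beta^{-2}\qquad\text{for }|Z|\le2/\beta .
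\end{equation}
Call step $k$ \emph{regular} if $|Z_k|\le1/\beta$ and $|\xi_k|\le\delta^{-2}$. At a regular step, Lemma~\ref{l:wide} yields
\begin{equation}\label{e:step}
|\xi_{k+1}-\xi_k|\lesssim\tau|g_k|,\qquad Z_{k+1}-Z_k=-\tau Hg_k+O^*(\tau\delta^3|g_k|).
\end{equation}
By \eqref{e:H}, $|g_k|^2\le10|g_k|_H^2/\delta$. It follows that $|Z_{k+1}-Z_k|\lesssim\tau|g_k|_H\lesssim\beta^{23}$, and Taylor's formula gives
\begin{equation}\label{e:descent}
\cL(Z_{k+1})-\cL(Z_k)\le-\tau|g_k|_H^2\big(1-O^*(\delta^2+\tau\beta^{-2})\big)\le-\tfrac\tau2|g_k|_H^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:entry}]
Interpolate the outputs linearly, with $Z(k\tau)=Z_k$. Put $t_1=k_1\tau\in[\beta^{-2},2\beta^{-2}]$, $X=SU^T$ and $G=\nabla\Psi(X)$. Initially $|X|\lesssim\beta$. Since $|P|^2/2=2d\log^22<0.97d$, \eqref{e:Psibounds} gives $\Psi(X(0))\le d$.

Let $t_*\le t_1$ be the largest time such that
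\begin{equation}\label{e:boot}
|Z|\le1/\beta\quad\text{and}\quad\Psi(X)\le2d\qquad\text{on }[0,t_*].
\end{equation}
We work on this interval and show that both inequalities remain strict. By induction, \eqref{e:step} gives $|\xi_k|\lesssim t_1/\beta\lesssim\beta^{-3}$ there, so all steps are regular.

\emph{Reduced dynamics.}
Let $\bar H$ be obtained from $H$ by replacing the entries $\cK(\delta)$ with $\cK(0)$. Then $\|H-\bar H\|\lesssim\delta$, and \eqref{e:smooth} and \eqref{e:step} give, almost everywhere,
\[
\dot Z=-\bar H\nabla\cL(Z)+O^*(\beta^{21}).
\]
The four rows of $\bar H$ indexed by $Q_j$ are equal. Hence $|\dot R|\lesssim\beta^{21}$, and $|R|\lesssim\beta^{19}$ because $|R(0)|\lesssim\delta$. We may therefore evaluate the gradient at $R=0$, at the cost of an error $O^*(\beta^{17})$.

At $R=0$, by \eqref{e:Psi}, the gradients of the samples in $Q_j$ sum to $(GU)_j$, and those of $q'$ and $q''$ are $\pm(G^TS)_q$. Every other sample is equidistant from $q'$ and $q''$. Put $K=(\cK(0)-\cK(1))I_d+\cK(1)\mathbf 1\mathbf 1^T$ and $o_q=(z_{q'}+z_{q''})/2$. Up to errors $O^*(\beta^{17})$, we obtain
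\begin{equation}\label{e:ode}
\dot S=-KGU,\qquad\dot U=-2b\,G^TS,\qquad\dot o_q-\dot s_j=b\,(GU)_j\quad(q\in Q_j).
\end{equation}
Here $I/10\preceq K\preceq dL\,I$ and $\beta/10\le b\le L^2\beta$.

\emph{Conservation law.}
Let $M=U^TU/(2b)$ and $\Delta=S^TK^{-1}S-M$. The main terms in \eqref{e:ode} cancel in $\dot\Delta$, leaving $|\dot\Delta|\lesssim b^{-1}|Z|\beta^{17}\lesssim\beta^{15}$. Thus $\Delta$ changes by $O^*(\beta^{13})$. Initially $|M|\lesssim\beta^2/b\lesssim\beta$ and $1\lesssim\smin(S)\le\|S\|\lesssim1$. Consequently, on $[0,t_*]$,
\begin{equation}\label{e:imb}
1\lesssim\lambda_{\min}(\Delta)\le\|\Delta\|\lesssim1,\qquad M\preceq S^TK^{-1}S,\qquad\smin(S)\gtrsim1 .
\end{equation}

\emph{Decay of $\Psi$.}
By \eqref{e:ode} and Young's inequality,
\[
\frac{d}{dt}\Psi(X)\le-\tfrac1{10}|GU|^2-2b|G^TS|^2+O^*(\beta^{17})\big(|GU|+|G^TS|\big)\le-b|G^TS|^2+O^*(\beta^{33}).
\]
Since $S$ is square, $|G^TS|\ge\smin(S)|G|$. By \eqref{e:Psibounds} and \eqref{e:boot}, $|G|^2\ge\Psi/(18d)$. Hence, for some $\lambda\gtrsim\beta$,
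\begin{equation}\label{e:decay}
\Psi(X(t))\le de^{-\lambda t}+O^*(\beta^{32})<2d .
\end{equation}

\emph{Output norms.}
By \eqref{e:Psibounds}, $|X|\lesssim1$. Then \eqref{e:imb} gives
\[
|M|^2\le\mathrm{tr}(MS^TK^{-1}S)=|K^{-1/2}X|^2/(2b)\lesssim\beta^{-1}.
\]
It follows that $|U|\lesssim\beta^{1/4}$ and, since $S^TK^{-1}S=M+\Delta$, that $|S|\lesssim\beta^{-1/4}$. By \eqref{e:ode}, the vector $o_q-s_j+b(K^{-1}S)_j$ changes by $O^*(\beta^{15})$, and it is initially $O^*(\beta)$. So $|o_q-s_j|\lesssim\beta^{3/4}$. Every sample $x$ of group $j$ therefore satisfies $|z_x-s_j|\lesssim\beta^{1/4}$. As $|s_j|\ge\smin(S)\gtrsim1$, we get $1\lesssim|z_x|\lesssim\beta^{-1/4}$. Both inequalities in \eqref{e:boot} are thus strict, and $t_*=t_1$.

\emph{The state at time $t_1$.}
We have $\lambda t_1\gtrsim1/\beta$, so \eqref{e:decay} and \eqref{e:Psibounds} give $|X-P|\lesssim\beta^{16}$. Since $PP^T=(2\log2)^2I$, \eqref{e:imb} yields
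\[
I\preceq XX^T=2b\,SMS^T\preceq2b\,SS^TK^{-1}SS^T\preceq20b\,(SS^T)^2 .
\]
Hence $\smin(S)\ge(20L^2\beta)^{-1/4}\ge14\sqrt d$, and $|U-U^*(S)|\le|X-P|/\smin(S)\lesssim\beta^{16}$.
\end{proof}

It remains to show that the iterates never leave. We use the classical length argument of \citet{loj}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\mathcal V$ be the ball of radius $\beta^2$ around $Z_{k_1}$. By Lemma~\ref{l:entry}, its points satisfy $|Z|\le1/\beta$, $\smin(S)>13\sqrt d$ and $|R|+|U-U^*(S)|\lesssim\beta^2$. In particular $(R,U)\in\mathcal N(S)$. Any variation of $(R,U)$ at fixed $S$ is realized by a variation of $Z$ of the same norm. Lemma~\ref{l:trap} therefore gives
\[
0\le\cL(Z)-\cL^*\le\tfrac12|\nabla\cL(Z)|^2\qquad(Z\in\mathcal V).
\]
Put $\mathcal E_k=\cL(Z_k)-\cL^*$. Expanding around the critical point $(0,U^*(S))$ and using \eqref{e:smooth} gives $\mathcal E_{k_1}\lesssim\beta^{-2}\beta^{32}=\beta^{30}$.

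We claim that all steps $k\ge k_1$ are regular and satisfy $|Z_k-Z_{k_1}|\le\beta^2/2$. Suppose this holds up to $k$. Then $Z_{k+1}\in\mathcal V$. For $k_1\le l\le k$ we have $|g_l|_H^2\ge\delta\mathcal E_l/5$, so \eqref{e:descent} gives
\[
\mathcal E_{l+1}\le(1-\tau\delta/10)\mathcal E_l,\qquad
\sqrt{\mathcal E_l}-\sqrt{\mathcal E_{l+1}}\ge\frac{\tau|g_l|_H^2}{4\sqrt{\mathcal E_l}}\ge\frac{\sqrt\delta}9\,\tau|g_l|_H .
\]
(If $\mathcal E_l=0$, then $g_l=0$ and the iterates stop.) Summing,
\[
\sum_{l=k_1}^k\tau|g_l|_H\le9\sqrt{\mathcal E_{k_1}/\delta}\lesssim\beta^3 .
\]
Between steps $k_1$ and $k+1$, the outputs thus travel a distance $\lesssim\beta^3$, and $\xi$ travels a distance $\lesssim\beta^3/\sqrt\delta=\beta^{-9}$. Since $|\xi_{k_1}|\lesssim\beta^{-3}$, the claim holds at $k+1$.

The claim and Lemma~\ref{l:entry} prove (2). The weights follow a path of finite length, so they converge. All steps are regular, so the loss is nonincreasing, and $\mathcal E_k\to0$. By Lemma~\ref{l:trap}, the limit has $R=0$ and $U=U^*(S)$, and it is a local minimizer of $\cL$. By continuity of $F$, the limiting weights are a local minimizer of $\Lun$. This proves (3).

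In the limit, $z_q$ and $u_q$ depend only on the group of $q$. Hence
\[
\sum_{x\in\cX}c_xz_x=\sum_{q\in Q}c_q(z_q-u_q)=0 .
\]
Jensen's inequality gives $L_{\mathrm{sup}}(f_\infty)\ge\zeta(0)=\log2$, and $v=0$ attains this value. This proves (4).

For (1), let $Z^\circ$ have rows $(c_x,0,\dots,0)$, so that all its margins equal $2$. By \eqref{e:H} and Lemma~\ref{l:wide}, the vector $\xi=J_0^T(J_0J_0^T)^{-1}(Z^\circ-Z_0)$ satisfies $|\xi|\lesssim\delta^{-1/2}$ and $|F(\xi)-Z^\circ|\lesssim\delta^{5/2}$. All margins of $F(\xi)$ are therefore positive. Multiplying $W_L$ by a factor tending to infinity sends the loss to zero.
\end{proof}

\section{Proofs for Section~\ref{sec:converse}}

The margins are quadratic forms, so $\mu_i(Z+sE)=\mu_i(Z)+s\ip{\nabla\mu_i(Z)}E+s^2\mu_i(E)$ and
\begin{equation}\label{e:hess}
\nabla^2\cL(Z)[E,E]=\sum_iw_i(1-w_i)\ip{\nabla\mu_i(Z)}E^2-2\sum_iw_i\mu_i(E).
\end{equation}
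For a unit vector $v\in\R^d$, let $E_x^v$ have row $x$ equal to $v$ and all other rows zero. Then $\mu_i(E_x^v)=0$. For $x\ne y$, the number $\mu_i(E_x^v+E_y^v)$ equals $1$ if $\{x,y\}=\{x_i,x_i^+\}$, equals $-1$ if $\{x,y\}=\{x_i,x_i^-\}$, and is zero otherwise. Because the triplets are correctly labelled, a given pair $\{x,y\}$ cannot produce both signs.

\begin{proof}[Proof of Theorem~\ref{t:conv}]
Let $Z$ be a second-order critical point and fix a sample $x$. We show that the vectors $\nabla_{z_x}\mu_i(Z)$, over the triplets containing $x$, span $\R^d$.

Otherwise, take a unit vector $v$ orthogonal to them. By \eqref{e:hess}, $\nabla^2\cL[E_x^v,E_x^v]=0$. As the Hessian is positive semidefinite, $E_x^v$ lies in its kernel. Choose $y$ so that $\{x,y\}$ is the anchor--positive or anchor--negative pair of some triplet. Polarizing \eqref{e:hess} gives
\[
\nabla^2\cL[E_x^v,E_y^v]=-\sum_iw_i\,\mu_i(E_x^v+E_y^v)\ne0,
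\]
which is a contradiction.

These spanning vectors are also linearly dependent, because $\sum_iw_i\nabla_{z_x}\mu_i=0$ and $w_i>0$. So there are at least $d+1$ of them. They lie in the span of the $z_y$ with $y\ne x$, so $|\cX|\ge d+1$. Counting occurrences gives $3n\ge(d+1)^2$.

For the norm bound, put $C=\max_x|z_x|$. Draw an independent $\mathcal N(0,I/d)$ vector for each class, and let row $x$ of $E$ be the vector of the class $c_x$. Then $\mathbb E\,\mu_i(E)=1$ and
\[
\mathbb E\ip{\nabla\mu_i(Z)}E^2=\frac{|z_{x_i}+z_{x_i^+}-z_{x_i^-}|^2+|z_{x_i}|^2}d\le\frac{10C^2}d .
\]
Taking expectations in \eqref{e:hess} gives $0\le\sum_iw_i(10C^2/d-2)$, so $C^2\ge d/5$.

Finally, suppose there is no second-order critical point. In the variable $H^{-1/2}Z$, the flow is the gradient flow of an analytic function. It is complete, since the gradient grows at most linearly. Every bounded trajectory of such a flow converges to a critical point \citep{loj}. At each critical point the Hessian has a negative eigenvalue, so the derivative of the time-one map has an eigenvalue larger than one. For a $C^1$ diffeomorphism, the points converging to such fixed points form a null set \citep[Theorem~2]{lee}.
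\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:path}]
Fix a triplet $i$ and put $E=E_{x_i}^v+E_{x_i^+}^v$. At most $d-1$ triplets contain $x_i$ or $x_i^+$. We can therefore choose the unit vector $v$ so that $\ip{\nabla\mu_l(Z)}E=0$ for every $l$. Since $x_i$ and $x_i^+$ have the same class, $\mu_l(E)\ge0$ for every $l$, and $\mu_i(E)=1$.

By \eqref{e:hess}, $\nabla^2\cL[E,E]\le-2w_i=-w_i|E|^2$. Under the hypothesis of (1), this gives $w_i\le\epsilon$, and the loss of the triplet is $-\log(1-w_i)\le2\epsilon$.

Along the ray $Z+sE$, $s\ge0$, no margin decreases and $\mu_i$ increases by $s^2$. Follow it until triplet $i$ has loss at most $\epsilon/n$. Doing so for $i=1,\dots,n$ in turn proves (2).
\end{proof}

\end{document}
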